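\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pe}{{\pi_{\mathrm{E}}}}
\newcommand{\bpe}{{\bar\pi_{\mathrm{E}}}}
\newcommand{\po}{{\pi^{\mathrm{out}}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\score}{score}

\title{Easy to Match, Hard to Beat:\\
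Improving on an Expert in $Q^\pi$-Realizable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of outperforming an expert offline, given trajectories annotated with rewards. When all softmax linear policies have linear action-value functions, any expert can be \emph{matched} from polynomially many samples, however complex its behavior. We show that the cost of \emph{beating} it depends sharply on that behavior, even when the data cover every policy. For effective horizon $H$ and coverage coefficients polynomial in $H$, the cost is $\exp(\widetilde\Theta(H))$ trajectories for arbitrary experts, $\exp(\widetilde\Theta(\sqrt H))$ for stationary experts with known action probabilities, and polynomial for softmax linear experts. The lower bounds use two actions and four features, and rule out any improvement that is not exponentially small. The matching upper bounds need only $Q^\star$-realizability and allow general function classes. Hence they determine, up to logarithmic factors in the exponent, the sample complexity of offline reinforcement learning from trajectories under realizability and all-policy concentrability. The polynomial bound is attained by an off-policy actor-critic method started from the cloned policy, without Bellman completeness.
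\end{abstract}

\section{Introduction}

In offline imitation learning, a learner uses a record of an expert's decisions to find a policy that performs about as well as the expert. Demonstrators are rarely optimal, and their records often include rewards. It is then natural to ask for a policy that does better. This work determines how much data that takes.

\citet{moulin2025} showed that matching an expert does not require a model of the expert. They assume only that the policies their algorithm can produce, the softmax linear ones, have linear action-value functions. Under this condition their method, \texttt{SPOIL}, matches any expert, even a nonstationary one, at a cost that is independent of the expert's complexity. Their condition is weaker than the usual linear $Q^\pi$-realizability, which concerns all policies. Under the all-policy condition, \citet{tkachuk2024} proved that trajectories with good coverage suffice to learn a near-optimal policy in finite-horizon problems. One might expect the two results to combine, so that rewards and coverage turn value-based imitation into policy optimization.

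This expectation touches a basic question in offline reinforcement learning (RL). \citet{chen2019} conjectured that $Q^\star$-realizability and coverage of all policies do not suffice for sample-efficient learning. \citet{foster2022} proved this for datasets of isolated transitions. Trajectories are more informative, and the lower bound of \citet{jia2024} for trajectories concerns the evaluation of one covered policy. To our knowledge, the sample complexity of policy optimization from trajectories that cover all policies has remained unknown.

We answer both questions. The complexity of the expert, which is irrelevant for matching, turns out to govern the cost of improvement. Write $H=1/(1-\gamma)$ for the effective horizon.
\begin{itemize}
\item \textbf{Lower bounds (Theorem~\ref{thm:lower}).} Under the exact assumption of \citet{moulin2025}, beating a nonstationary expert can take $\exp(\Omega(H))$ trajectories. Beating a stationary expert that plays both of two actions with probability at least $1/4$ can take $\exp(\Omega(\sqrt H))$. In both cases the data cover every policy and every feature direction, and the learner knows the reward function and the expert's policy.
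\item \textbf{Matching upper bounds (Theorem~\ref{thm:upper}).} Both exponents are attained, up to logarithmic factors, under $Q^\star$-realizability alone.
\item \textbf{A polynomial regime (Theorem~\ref{thm:poly}).} If the expert is close to a softmax linear policy, then natural policy gradient with a least-squares critic finds a near-optimal policy from one fixed dataset in polynomial time.
\end{itemize}
Table~\ref{tab:related} places these results among earlier ones, and Appendix~\ref{app:related} credits the ideas we build on.

\begin{table}[t]
\centering\small
\caption{Comparison with related results. The last three rows treat the dimension, the coverage coefficients of Definition~\ref{def:coverage} and $1/\varepsilon$ as polynomial in $H$.}
\label{tab:related}
\medskip
\begin{tabular}{lllll}
\toprule
Result & Goal & $Q^\pi$ realizable for & Data & Samples\\
\midrule
\citet{moulin2025} & match & softmax linear $\pi$ & any expert & $\widetilde\cO(dH^2/\varepsilon^2)$\\
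\citet{tkachuk2024} & optimize & all $\pi$ & trajectories & polynomial\\
\citet{foster2022} & optimize & all $\pi$ & transitions & superpolynomial\\
\citet{jia2024} & evaluate & the target $\pi$ & trajectories & superpolynomial\\
\midrule
Theorems~\ref{thm:lower}, \ref{thm:upper} & optimize & softmax linear $\pi$ & any expert & $\exp(\widetilde\Theta(H))$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & optimize & softmax linear $\pi$ & known stationary expert & $\exp(\widetilde\Theta(\sqrt H))$\\
Theorem~\ref{thm:poly} & optimize & softmax linear $\pi$ & softmax linear expert & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $z_+=\max\{z,0\}$, and set $\sgn(0)=0$. The Euclidean norm is $\|\cdot\|$. For a function class $\cQ$, $\cN_\xi(\cQ)$ is the smallest size of a subset of $\cQ$ that is a $\xi$-cover in the supremum norm. The symbols $\widetilde\cO$ and $\widetilde\Theta$ hide polylogarithmic factors.

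\section{Preliminaries}

We first describe the learning problem and then state the assumptions on values and on data.

\paragraph{Markov decision processes.}
Consider a discounted Markov decision process (MDP) $(\cX,\cA,r,P,\gamma,\nu_0)$ with finite state and action spaces and rewards in $[0,1]$. Policies may depend on the history unless they are called stationary. The occupancy measure of $\pi$ is $\mu^\pi(x,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP^\pi[X_t=x,A_t=a]$, and $\nu^\pi$ is its state marginal. They satisfy the flow condition
\begin{equation}\label{eq:flow}
\nu^\pi(x')=(1-\gamma)\nu_0(x')+\gamma\sum_{x,a}\mu^\pi(x,a)P(x'\mid x,a).
\end{equation}
The normalized return is $\rho^\pi=\E_{\mu^\pi}[r]$. For stationary $\pi$ and $f:\cX\times\cA\to\R$, let
\[
f(x,\pi)=\sum_a\pi(a\mid x)f(x,a),\qquad
(P^\pi f)(x,a)=\sum_{x'}P(x'\mid x,a)f(x',\pi),\qquad
\cT^\pi f=r+\gamma P^\pi f.
\]
The action-value function $Q^\pi$ is the unique fixed point of $\cT^\pi$. Optimal quantities are denoted $\pi^\star,Q^\star,\rho^\star$, and $\pi_f$ is the deterministic greedy policy of $f$ under a fixed tie-breaking rule. We use the performance difference lemma \citep{kakade2002} in the form
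\begin{equation}\label{eq:pdl}
\rho^\star-\rho^\pi=\E_{\mu^\pi}\big[Q^\star(X,\pi^\star)-Q^\star(X,A)\big].
\end{equation}

\paragraph{Offline policy improvement.}
The learner receives $n$ independent trajectories $(X_t,A_t,R_t)_{t\ge0}$ of an expert $\pe$, with $R_t=r(X_t,A_t)$. It outputs a policy $\po$ without further interaction. Our lower bounds let it read each trajectory in full. Our algorithms read one short \emph{segment} from each: they draw an independent time $\tau$ with $\PP[\tau=t]=(1-\gamma)\gamma^t$ and reindex the trajectory to start at $\tau$. The first pair of a segment has law $\mu:=\mu^{\pe}$. We write $\nu=\nu^{\pe}$ and $\|f\|_{q,\mu}=(\E_\mu|f|^q)^{1/q}$. The expert's stationary version is $\bpe(a\mid x)=\mu(x,a)/\nu(x)$, chosen arbitrarily where $\nu(x)=0$.

Given known features $\varphi:\cX\times\cA\to\R^d$, let $Q_\theta=\ip{\varphi,\theta}$ and $\pi_\theta(a\mid x)\propto e^{Q_\theta(x,a)}$.

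\begin{assumption}[Linear $Q^\pi$-realizability for softmax policies]\label{ass:lin}
There are $R,B_\theta,B_\varphi>0$ with $\max_{x,a}\|\varphi(x,a)\|\le B_\varphi$ and $B_\theta B_\varphi\le H$ such that the following holds. For every $\theta$ with $\|\theta\|\le R$, we have $Q^{\pi_\theta}=Q_w$ for some $w$ with $\|w\|\le B_\theta$.
\end{assumption}

This is Assumption~1 of \citet{moulin2025}, where $R$ is set by the learning rate and the number of iterations. Improvement also requires the data to say something about other policies. We use the two standard measures of this.

\begin{definition}[Coverage]\label{def:coverage}
The data have \emph{concentrability} $C\ge2$ if $\PP^\pi[X_t=x,A_t=a]\le C\mu(x,a)$ for all policies $\pi$, all times $t$ and all $(x,a)$. They have \emph{feature coverage} $\kappa\ge1$ if $\Sigma=\E_\mu[\varphi\varphi^{\mathsf T}]$ is invertible and $\|\Sigma^{-1/2}\varphi(x,a)\|\le\kappa$ for all $(x,a)$.
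\end{definition}

\section{The price of improving on an expert}

We start with a description of what Assumption~\ref{ass:lin} provides. As in inverse Q-learning \citep{garg2021}, associate with each parameter the \emph{implicit reward}
\[
r_\theta(x,a)=Q_\theta(x,a)-\gamma\sum_{x'}P(x'\mid x,a)\Lambda_\theta(x'),
\qquad \Lambda_\theta(x)=\log\sum_a e^{Q_\theta(x,a)}.
\]
Its derivative with respect to $\theta$ in direction $u$ is $(I-\gamma P^{\pi_\theta})Q_u$. This is the Bellman residual caused by an error $u$ in the critic of $\pi_\theta$. The next proposition shows that the set of such residuals does not change along the natural policy gradient flow.

\begin{proposition}\label{prop:flow}
Under Assumption~\ref{ass:lin} there is a bounded smooth map $w:\R^d\to\R^d$ with $Q^{\pi_\theta}=Q_{w(\theta)}$ for all $\theta\in\R^d$. Let $(\Psi_s)_{s\in\R}$ be the flow of $\dot\theta=w(\theta)$. Then, for all $\theta$ and $s$:
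\begin{enumerate}
\item[(i)] $r_{\Psi_s(\theta)}=r_\theta+s\,r$;
\item[(ii)] for each $u\in\R^d$ there is $u'\in\R^d$ with $(I-\gamma P^{\pi_{\Psi_s(\theta)}})Q_u=(I-\gamma P^{\pi_\theta})Q_{u'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\theta\mapsto Q^{\pi_\theta}=(I-\gamma P^{\pi_\theta})^{-1}r$ is real analytic. Its component orthogonal to the span of the features vanishes on a ball, and hence everywhere. Let $w(\theta)$ be the minimum-norm coefficient vector of $Q^{\pi_\theta}$. It is a fixed linear function of $Q^{\pi_\theta}$, so it is smooth and bounded. The flow therefore exists for all times and is smooth in its starting point. Along it, the derivative of the implicit reward is $(I-\gamma P^{\pi_\theta})Q^{\pi_\theta}=r$, which gives (i). For (ii), differentiate $r_\vartheta=r_{\Psi_{-s}(\vartheta)}+sr$ in direction $u$ at $\vartheta=\Psi_s(\theta)$.
\end{proof}

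Suppose the data expose every critic error of one softmax policy. By (ii), they then do so along its whole path to optimality. Data always expose the critic errors of the policy that generated them, so a softmax linear expert supplies a starting point. Other experts need not supply one. We first show that no algorithm can make up for this.

\subsection{Lower bounds for general experts}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,H_0>0$ such that for every $H\ge H_0$ there are two finite families of MDPs, each with its own expert, with the following properties. Within a family only the transition kernel varies, so the learner knows $\varphi$, $r$, $\nu_0$ and $\pe$. Every member has two actions, satisfies Assumption~\ref{ass:lin} with $d=4$ for every $R$, and has concentrability $2H^2$ and feature coverage $H^2$.
\begin{enumerate}
\item[(a)] In the first family the expert is nonstationary and $\rho^\star-\rho^{\pe}\ge1/36$. For every learner that uses $n\le e^{cH}$ trajectories, some member satisfies
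\[
\E\big[\rho^{\po}\big]\le\rho^{\pe}+e^{-cH}.
\]
\item[(b)] In the second family the expert is stationary, $\pe(a\mid x)\ge1/4$ everywhere, and $\rho^\star-\rho^{\pe}\ge1/(2\sqrt H)$. For every learner that uses $n\le e^{c\sqrt H}$ trajectories, some member satisfies
\[
\E\big[\rho^{\po}\big]\le\rho^{\pe}+e^{-c\sqrt H}.
\]
\end{enumerate}
The learner may be randomized and may output any history-dependent policy.
\end{theorem}

The control problem in these instances is as simple as it can be. One action is optimal in every state, and the learner only has to tell which. In unnormalized return, the improvements it misses are of order $H$ and $\sqrt H$.

\subsection{A matching algorithm for general function approximation}

Algorithm~\ref{alg:tournament} compares candidate value functions in pairs, in the spirit of \citet{xie2021}. It tests $k$-step Bellman residuals against a high power of the difference between two candidates. Given a segment and functions $f,g,h$ with values in $[0,H]$, define
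\begin{align*}
Y(f,h)&=\prod_{t=1}^{k-1}\frac{\one{A_t=\pi_f(X_t)}}{\pe(A_t\mid X_t)}\cdot\Big(\sum_{t=0}^{k-1}\gamma^tR_t+\gamma^kh(X_k,\pi_f)\Big),\\
\cE(f,g;h)&=\E\bigg[\Big(\frac{(f-g)_+(X_0,A_0)}{H}\Big)^{q-1}\big(h(X_0,A_0)-Y(f,h)\big)\bigg].
\end{align*}
Let $\widehat\cE$ be the corresponding average over the $n$ segments. For $k=1$ the product is empty, so nothing about the expert needs to be known.

\begin{algorithm}[h]
\caption{Multi-step tournament}\label{alg:tournament}
\textbf{Input:} class $\cQ$, segment length $k$, exponent $q$, resolution $\xi$.
\begin{enumerate}
\item Let $\cQ'\subseteq\cQ$ be a $\xi$-cover of size $\cN_\xi(\cQ)$.
\item For $f\in\cQ'$, compute $\widehat\score(f)=\max_{g\in\cQ'}\max\big\{\widehat\cE(f,g;f),\,-\widehat\cE(g,f;f)\big\}$.
\end{enumerate}
\textbf{Output:} $\po=\pi_{\hat f}$, where $\hat f$ minimizes $\widehat\score$ over $\cQ'$.
\end{algorithm}

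\begin{theorem}\label{thm:upper}
Let $Q^\star\in\cQ\subseteq[0,H]^{\cX\times\cA}$, let the data have concentrability $C$, and let $\varepsilon,\delta\in(0,1)$. Suppose either that $k=1$, or that the expert is stationary and its action probabilities are known. Run Algorithm~\ref{alg:tournament} with
\[
q=1+\Big\lceil\frac{2H\log C}{k}\Big\rceil,\qquad
\xi=\frac1{24H}\Big(\frac{\varepsilon}{8CH}\Big)^q,\qquad
n\ge\frac{2C^{2k}}{\xi^2}\log\frac{4\cN_\xi(\cQ)^2}{\delta}.
\]
Then $\rho^\star-\rho^{\po}\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

Put $\iota=\log C\cdot\log(CH/\varepsilon)$. The choices $k=1$ and $k=\lceil\sqrt H\rceil$ give the sample sizes
\[
e^{\cO(\iota H)}\log\big(2\cN_\xi(\cQ)/\delta\big)
\qquad\text{and}\qquad
e^{\cO(\iota\sqrt H)}\log\big(2\cN_\xi(\cQ)/\delta\big).
\]
Assumption~\ref{ass:lin} implies that $Q^\star$ is linear (Lemma~\ref{lem:certificate}). We may then take $\cQ$ to be the linear functions with values in $[0,H]$, for which $\cN_\xi(\cQ)\le(1+2H/\xi)^d$. Both parts of Theorem~\ref{thm:lower} are therefore tight up to a factor $\cO(\log^2H)$ in the exponent. At this level of precision, realizing the values of all softmax linear policies is worth no more than realizing $Q^\star$.

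\subsection{Polynomial-time improvement for softmax linear experts}

Algorithm~\ref{alg:npg} is natural policy gradient \citep{kakade2001} with a least-squares temporal difference critic \citep{lagoudakis2003}. It reuses the same transitions in every iteration. Define
\[
G(\theta)=\E\big[\varphi(X_0,A_0)\big(\varphi(X_0,A_0)-\gamma\varphi(X_1,\pi_\theta)\big)^{\mathsf T}\big],
\qquad b=\E\big[\varphi(X_0,A_0)R_0\big],
\]
and let $\widehat G(\theta)$ and $\hat b$ be the averages over the segments.

\begin{algorithm}[h]
\caption{Off-policy actor-critic from a cloned policy}\label{alg:npg}
\textbf{Input:} initial parameter $\theta_0$, learning rate $\eta$, number of iterations $N$.\\
\textbf{For $t=0,\dots,N-1$:}
\begin{enumerate}
\item $w_t=\widehat G(\theta_t)^{-1}\hat b$.
\item $\theta_{t+1}=\theta_t+\eta w_t$.
\end{enumerate}
\textbf{Output:} $\po=\pi_{\theta_N}$.
\end{algorithm}

\begin{theorem}\label{thm:poly}
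Let Assumption~\ref{ass:lin} hold, let the data have feature coverage $\kappa$, and let $\varepsilon,\delta\in(0,1)$. Suppose that
\begin{equation}\label{eq:clone}
\sum_x\nu(x)\sum_a\big|\pi_{\theta_0}(a\mid x)-\bpe(a\mid x)\big|\le\frac1{4H\kappa^2}.
\end{equation}
Let $D\ge1$ be an upper bound on $\log(1/\pi_{\theta_0}(a\mid x))$, and put $s=2D/\varepsilon$. Run Algorithm~\ref{alg:npg} with $N=\lceil128s^2H^5\kappa^2\rceil$, $\eta=s/N$ and $n=\widetilde\cO(d^3\kappa^{10}H^{12}D^2/\varepsilon^2)$ segments. Then $\rho^\star-\rho^{\po}\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

Condition~\eqref{eq:clone} holds trivially for a known softmax linear expert. For an unknown one, it is the kind of guarantee that log-loss behavior cloning provides \citep{foster2024}. The tolerance does not depend on $\varepsilon$, so slight misspecification of the expert leaves no error floor. The theorem uses neither concentrability nor whole trajectories. We have not optimized its exponents.

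\section{Analysis}

This section proves the three theorems from a sequence of lemmas. The lemmas not proved here are proved in Appendix~\ref{app:proofs}.

\subsection{The hard instances}

The learner watches an expert stabilize a slightly unstable walk on the integers. In effect, action $a\in\{-1,1\}$ earns a reward proportional to $\sigma a$, for an unknown sign $\sigma$. This reward is stored in the position of the walk and is paid only at the walls of a corridor. Coverage forces the data to contain wall states. We mask them with decoys that look the same, pay the opposite amount, and open into a wider corridor. Wider corridors are geometrically rarer, and only the last one has unmasked walls.

\paragraph{States.}
Fix integers $K,L\ge4$ with $50KL\le H$. Put
\[
c_\ell=2K\ell,\qquad J=c_L+1,\qquad \beta=\gamma^{-2}-1,\qquad S=4^L.
\]
Since $H\ge800$, we have $\beta\le3/H$ and $J\le H/24$, so $\beta J\le1/8$. There are two absorbing states, $\mathsf{good}$ and $\mathsf{bad}$, with rewards $1/2$ and $0$. All other states are called \emph{live} and have reward $1/4$. A live state $x=(\ell,j,i)$ consists of a corridor $\ell\in[L]$, an integer position with $|j|\le c_\ell+1$, and a label $i\in[2S]$. It is a \emph{boundary} state if $|j|\ge c_\ell$. The initial state is live, with $\ell$ drawn with probability $p_\ell\propto2^{-\ell}$ and then $j$ and $i$ drawn independently and uniformly. The features are
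\[
\varphi(\mathsf{good},a)=(1,0,0,0),\qquad\varphi(\mathsf{bad},a)=0,\qquad
\varphi((\ell,j,i),a)=\tfrac1{\sqrt3}\,(0,\,1,\,j/J,\,a).
\]

\paragraph{Transitions.}
An instance is given by a sign $\sigma$ and a function $\chi:[2S]\to\{-1,1\}$ that takes each value $S$ times. The \emph{type} of $(\ell,j,i)$ is $\chi(i)$ if $\ell<L$, and $+1$ if $\ell=L$. Type $+1$ is a wall and type $-1$ is a decoy. Let
\[
e(x)=\mathrm{type}(x)\,\sgn(j)\,\one{|j|\ge c_\ell}.
\]
From a live state, action $a$ has the following effect.
\begin{itemize}
\item With probability $1-\gamma$ the process is absorbed. It then enters $\mathsf{good}$ with probability $(1+\sigma e(x))/2$, and $\mathsf{bad}$ otherwise.
\item With probability $\gamma$ it stays live and moves to $j'=j+a+Z-Ke(x)$. Here $Z=\sgn(j)$ with probability $\beta|j|$, and $Z=0$ otherwise. If $x$ is a boundary state of type $-1$, the corridor becomes $\ell+1$ and the label is redrawn uniformly from $\chi^{-1}(+1)$. Otherwise corridor and label are unchanged.
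\end{itemize}
This is well defined. A step from a non-boundary state gives $|j'|\le c_\ell+1$. A step from a boundary state leads to a corridor $\ell'$ and a position with
\begin{equation}\label{eq:kick}
|j'|\le c_{\ell'}-K+3<c_{\ell'}.
\end{equation}
A redrawn label has type $+1$, so under every policy \emph{the corridor changes at most once}.

\paragraph{Experts.}
Both experts act uniformly in absorbing states and at $j=0$. Elsewhere, the stationary expert plays $-\sgn(j)$ with probability $3/4$. The nonstationary expert acts uniformly at time $0$ and plays $-\sgn(j)$ afterwards.

\medskip
Let $\bar\E^\pi_\chi$ denote expectation for the process with absorption switched off. This process does not depend on $\sigma$. Define the mean action
\[
m_\chi(\pi)=(1-\gamma^2)\sum_{t\ge0}\gamma^{2t}\,\bar\E^\pi_\chi[A_t]\in[-1,1].
\]

\begin{lemma}\label{lem:values}
Every instance satisfies Assumption~\ref{ass:lin} for every $R$, with $B_\varphi=1$ and $B_\theta=H$. Every policy satisfies
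\[
\rho^\pi=\frac14+\sigma\,\Gamma\,m_\chi(\pi),
\qquad\text{where}\quad \Gamma=\frac{\gamma}{4K(1+\gamma)}\in\Big[\frac1{9K},\frac1{8K}\Big].
\]
In particular $\rho^\star=1/4+\Gamma$, and both experts have return $1/4$.
\end{lemma}

\begin{lemma}\label{lem:coverage}
For either expert, every instance has concentrability $2H^2$ and feature coverage $H^2$.
\end{lemma}

\begin{lemma}\label{lem:tv}
The law of an expert trajectory with its labels erased does not depend on $\chi$. Let $v$ be the total variation distance between its laws under $\sigma=1$ and $\sigma=-1$. Then $v\le2^{1-L}$ for the nonstationary expert, and $v\le2^{1-L}+2^{3-K}+H4^{-K}$ for the stationary expert.
\end{lemma}

It remains to show that labels help neither during learning nor during deployment.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), take the nonstationary expert with $K=4$ and $L=\lfloor H/200\rfloor$. For (b), take the stationary expert with $K=L=\lfloor\sqrt{H/50}\rfloor$. Lemmas~\ref{lem:values} and~\ref{lem:coverage} give realizability, coverage and the stated gaps. For large $H$, Lemma~\ref{lem:tv} gives $v\le16\cdot2^{-L}$ in both cases.

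Let $1\le n\le2^{L/2}$, and draw $\sigma$ and $\chi$ uniformly and independently. Generate the data and run the learner. Then run $\po$ on one further trajectory with absorption switched off. Let $A$ be its action at an independent time that equals $t$ with probability $(1-\gamma^2)\gamma^{2t}$. By Lemma~\ref{lem:values},
\[
\E\big[\rho^{\po}-\rho^{\pe}\big]=\Gamma\,\E[\sigma A].
\]

For each of the $n+1$ trajectories, draw in advance its initial label $I_m$ and a spare label $I'_m\in\chi^{-1}(+1)$, to be used if the corridor changes. Put $T_m=\chi(I_m)$. The experiment depends on $\chi$ only through the array $(T_m,I_m,I'_m)_{m\le n+1}$. The signs $T_m$ are independent and uniform, and they are independent of $\chi$. Given the signs, the $2n+2$ labels are distinct except with probability at most $\binom{2n+2}{2}/S$. Their conditional law is also invariant under permutations of $[2S]$. On the event that they are distinct, they are therefore uniform among distinct tuples.

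Consider the \emph{blind} experiment in which the labels form a uniform distinct tuple independent of the signs. Passing to it changes $\E[\sigma A]$ by at most $2\binom{2n+2}{2}/S\le16n^2/S$. In the blind experiment, $A$ is a function of the $n$ label-free trajectories and of randomness independent of them and of $\sigma$. Indeed, the labels can be reinserted by looking at the corridor changes, and the final trajectory does not involve $\sigma$. Thus $\E[\sigma A]\le nv$ in the blind experiment. In the original experiment we obtain
\[
\E\big[\rho^{\po}-\rho^{\pe}\big]\le\frac1{32}\big(16n2^{-L}+16n^24^{-L}\big)\le2^{-L/2}.
\]
Some instance $(\sigma,\chi)$ does no better than this average. Substituting the two values of $L$ completes the proof.
\end{proof}

\subsection{General function approximation}

Off policy, the Bellman operator need not contract in $L_2(\mu)$. Its $k$-th power does contract in $L_q(\mu)$ once $q$ is of order $(H/k)\log C$. Importance weights cost $e^{\widetilde\cO(k)}$ samples, and measuring an $L_q$ norm costs $e^{\widetilde\cO(q)}$. Balancing the two gives the exponent $\sqrt H$. In the lower bound, $K$ and $L$ play the roles of $k$ and $q$.

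\begin{lemma}\label{lem:contraction}
Under the conditions of Theorem~\ref{thm:upper}, for all $f,g,h\in\cQ$ we have $0\le Y(f,h)\le C^{k}H$ and $\E[Y(f,h)\mid X_0,A_0]=((\cT^{\pi_f})^kh)(X_0,A_0)$. Moreover,
\[
\cE(f,g;f)-\cE(f,g;g)\ge\frac14\,\Big\|\frac{(f-g)_+}{H}\Big\|_{q,\mu}^q.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $\score$ like $\widehat\score$, with $\cE$ in place of $\widehat\cE$. Choose $f^\star\in\cQ'$ within $\xi$ of $Q^\star$. Then $\cT^\pi f^\star\le f^\star+2\xi$ for every stationary $\pi$, and $\cT^{\pi_{f^\star}}f^\star\ge f^\star-2\xi$. Iterating these inequalities gives
\[
(\cT^\pi)^kf^\star\le f^\star+2H\xi,\qquad(\cT^{\pi_{f^\star}})^kf^\star\ge f^\star-2H\xi.
\]
The weights in $\cE$ lie in $[0,1]$, so $\score(f^\star)\le2H\xi$.

The algorithm computes at most $2\cN_\xi(\cQ)^2$ averages of variables bounded in absolute value by $C^kH$. By Lemma~\ref{lem:tools}(i) and the choice of $n$, all of them are within $H\xi$ of their means with probability at least $1-\delta$. On this event, $\score(\hat f)\le4H\xi$.

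For any $f,g\in\cQ'$ we have $\cE(f,g;f)-\cE(f,g;g)\le\score(f)+\score(g)$. Applying Lemma~\ref{lem:contraction} to $(\hat f,f^\star)$ and to $(f^\star,\hat f)$, and using $\|\cdot\|_{1,\mu}\le\|\cdot\|_{q,\mu}$, we get
\[
\|\hat f-Q^\star\|_{1,\mu}\le2H(24H\xi)^{1/q}+\xi\le\frac{\varepsilon}{2C}.
\]
Since $\po$ is greedy for $\hat f$, Equation~\eqref{eq:pdl} gives
\[
\rho^\star-\rho^{\po}\le\E_{X\sim\nu^{\po}}\Big[|\hat f-Q^\star|(X,\pi^\star)+|\hat f-Q^\star|(X,\po)\Big].
\]
Each of the two state-action distributions here is a mixture over $t$ of laws of $(X_t,A_t)$ under suitable policies. Each is therefore at most $C\mu$, and the right side is at most $\varepsilon$.
\end{proof}

\subsection{Softmax linear experts}

The first lemma shows that implicit rewards certify performance.

\begin{lemma}\label{lem:certificate}
Let $s>0$, and suppose that $\|r_{\theta'}-r_\theta-sr\|_\infty\le z$ and $\log(1/\pi_\theta)\le D$. Then $\rho^\star-\rho^{\pi_{\theta'}}\le(D+2z)/s$ for every initial distribution. Consequently, Assumption~\ref{ass:lin} implies that $Q^\star$ lies in the span of the features.
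\end{lemma}

The policies produced by Algorithm~\ref{alg:npg} are invariant under invertible linear changes of the features. For the analysis we may thus take $\Sigma=I$ and $\|\varphi\|\le\kappa$. Write $|u|=\|Q_u\|_\infty$, so that $\|u\|\le|u|\le\kappa\|u\|$. Lemma~\ref{lem:tools}(iii) yields
\begin{equation}\label{eq:lip}
|\theta-\theta'|\le H\|r_\theta-r_{\theta'}\|_\infty,
\qquad
\|(G(\theta)-G(\theta'))u\|\le\kappa\,|\theta-\theta'|\,|u|,
\end{equation}
and the second bound also holds for $\widehat G$. The main step is that the critic stays well conditioned along the entire flow, however far the policy moves from the expert.

\begin{lemma}\label{lem:conditioning}
Let $M=8H^2\kappa$. Under the conditions of Theorem~\ref{thm:poly}, $\|G(\Psi_t(\theta_0))u\|\ge|u|/M$ for all $t\in\R$ and $u\in\R^d$.
\end{lemma}

A generic perturbation bound for differential equations would let errors grow exponentially in $s$. We avoid this by measuring errors in the implicit reward. There the flow is a translation, so errors only add up.

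\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $\zeta=1/(64sM^2H^2\kappa)$. Consider the event that
\begin{equation}\label{eq:event}
\|\hat b-b\|\le\zeta,\qquad\|(\widehat G(\theta)-G(\theta))u\|\le\zeta|u|
\quad\text{for all $u$ and all $\theta$ with $|\theta-\theta_0|\le sH+1$}.
\end{equation}
Cover this ball at scale $\zeta/(4\kappa)$ in the norm $|\cdot|$, using Lemma~\ref{lem:tools}(ii). By \eqref{eq:lip}, it suffices that every entry of $\hat b-b$, and of $\widehat G-G$ at the points of the cover, be at most $\zeta/(2d)$ in absolute value. The summands are bounded by $2\kappa^2$. By Lemma~\ref{lem:tools}(i), the event has probability at least $1-\delta$ once $n=\widetilde\cO(d^3\kappa^4/\zeta^2)$, which is the stated sample size.

On this event we prove by induction on $t\le N$ that
\begin{equation}\label{eq:induction}
z_t:=\|r_{\theta_t}-r_{\theta_0}-t\eta r\|_\infty\le t\eta\,(8MH\zeta+2\eta H^2).
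\end{equation}
The case $t=0$ is trivial. By the choices of $\zeta$ and $N$, the right side never exceeds $1/(4MH\kappa)$.

Assume \eqref{eq:induction} at some $t<N$, and let $\bar\theta_t=\Psi_{t\eta}(\theta_0)$. Proposition~\ref{prop:flow}(i) and \eqref{eq:lip} give $|\theta_t-\bar\theta_t|\le Hz_t\le1/(4M\kappa)$. Since $|w(\theta)|\le H$ for all $\theta$, we also have $|\bar\theta_t-\theta_0|\le sH$. So \eqref{eq:event} applies at $\theta_t$. Together with Lemma~\ref{lem:conditioning}, \eqref{eq:lip} and $\zeta\le1/(4M)$, it gives
\[
\|\widehat G(\theta_t)u\|\ge\Big(\frac1M-\frac1{4M}-\zeta\Big)|u|\ge\frac{|u|}{2M}.
\]
In particular $w_t$ is well defined. The Bellman equation says that $G(\theta_t)w(\theta_t)=b$, and hence
\[
|w_t-w(\theta_t)|\le2M\big\|\hat b-b+(G(\theta_t)-\widehat G(\theta_t))w(\theta_t)\big\|\le4MH\zeta\le H.
\]
Thus $|w_t|\le2H$. A second-order expansion, using Lemma~\ref{lem:tools}(iii), now gives
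\[
\|r_{\theta_{t+1}}-r_{\theta_t}-\eta r\|_\infty
\le\eta\big\|(I-\gamma P^{\pi_{\theta_t}})Q_{w_t-w(\theta_t)}\big\|_\infty+\frac{\eta^2|w_t|^2}2
\le8\eta MH\zeta+2\eta^2H^2.
\]
This proves \eqref{eq:induction} at $t+1$. Finally $z_N\le1/2$, so Lemma~\ref{lem:certificate} gives $\rho^\star-\rho^{\po}\le(D+1)/s\le\varepsilon$.
\end{proof}

\section{Conclusions}

Realizing the values of the learner's own policies removes the need to model the expert when the goal is to match it. We have shown that the need returns when the goal is to do better. Under the same assumption on values and with full coverage, three classes of experts lead to polynomial, $\exp(\widetilde\Theta(\sqrt H))$ and $\exp(\widetilde\Theta(H))$ sample complexity. Several questions remain open.

\paragraph{Finer regimes.}
Our instances have concentrability of order $H^2$, and the stationary ones have a gap of order $H^{-1/2}$. We do not know the complexity under constant concentrability, or for stationary experts at constant accuracy. For stationary experts with unknown action probabilities, our results place the exponent between $\sqrt H$ and $H$, up to logarithmic factors.

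\paragraph{Computation and misspecification.}
Algorithm~\ref{alg:tournament} enumerates a cover, so its guarantee is only statistical. Theorem~\ref{thm:poly} tolerates a misspecified expert, but it uses exact realizability of the values and coverage of every feature direction. A version with approximate values and partial coverage would be useful.

\appendix

\section{Additional related works}\label{app:related}

Imitation without expert realizability has also been studied by \citet{joshi2025}, under reward realizability in contextual bandits, and by \citet{viano2026}, with an interactive expert whose value function is realizable. In both works the goal is to match the expert.

Under all-policy linear realizability, \citet{weisz2023} showed that an MDP becomes approximately linear once the states where actions hardly matter are skipped. This structure underlies the offline guarantees of \citet{tkachuk2024,tkachuk2025}. \citet{zheng2026} gives a computationally efficient offline method under all-policy realizability and coverage. These results are for finite horizons. Theorem~\ref{thm:lower} shows that no polynomial guarantee for policy optimization holds in discounted MDPs when only softmax linear policies are realizable.

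Our construction borrows several devices. Hiding state types behind a random partition of many labels comes from \citet{foster2022}. Concealing them from whole trajectories, through long action sequences that the data rarely complete, is related to \citet{jia2024}. A feature that grows by a factor $1/\gamma$ in expectation appears in \citet{amortila2020}, following \citet{wang2021}. Storing reward in the position is potential-based shaping \citep{ng1999}. What we add is the nested corridors, which give coverage of \emph{all} policies, and a stabilizing expert that defeats a whole class of realizable policies at once. \citet{liu2026} prove lower bounds in the different regime of partial coverage.

The pairwise tournament of \citet{xie2021} has polynomial sample complexity under a coverage condition that constrains the transition kernel itself and is stronger than ours. Error propagation in $L_q$ norms under concentrability goes back to \citet{munos2007}. Algorithm~\ref{alg:tournament} uses a large $q$ to dispense with completeness, and trades $q$ against the segment length.

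The link between natural policy gradient and entropy-regularized control behind Proposition~\ref{prop:flow}(i) is known for unrestricted policies \citep{neu2017,muller2024}. The on-policy inequality in Lemma~\ref{lem:conditioning} is a version of the argument of \citet{tsitsiklis1997}. \citet{perdomo2023} identify invertibility of the least-squares system as the key condition for linear off-policy evaluation. Our contribution is to show that Assumption~\ref{ass:lin} carries this condition from the expert along the whole optimization path.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:values} (values in the hard instances)}

Given that the process stays live, $\E[j']=(1+\beta)j+a-Ke(x)$. Put $\lambda=1/(4\gamma K)$. Since $\gamma^2(1+\beta)=1$, we obtain
\begin{equation}\label{eq:shaping}
\frac{\gamma\,e(x)}4=\lambda\big(j+\gamma^2a-\gamma^2\,\E[j']\big).
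\end{equation}
Subtract $1/4$ from all rewards, and mark the resulting values with a tilde. The absorbing states then have values $\pm H/4$. At a live state the Bellman equation becomes
\[
\widetilde Q^\pi(x,a)=\frac{\sigma\gamma\,e(x)}4+\gamma^2\,\E\big[\widetilde Q^\pi(x',\pi)\mid x'\text{ live}\big].
\]

Only the last feature depends on the action. Hence every $\pi_\theta$ has the same mean action $m\in[-1,1]$ in all live states. Let $B=\gamma^4/(1-\gamma^2)$, so that $B=\gamma^2(\gamma^2+B)$ and $B\le H/2$. By \eqref{eq:shaping}, the function $\sigma\lambda(j+\gamma^2a+Bm)$ solves the Bellman equation above. Therefore $Q^{\pi_\theta}=Q_w$ with
\[
w=\Big(\frac H2,\ \sqrt3\Big(\frac H4+\sigma\lambda Bm\Big),\ \sqrt3\,\sigma\lambda J,\ \sqrt3\,\sigma\lambda\gamma^2\Big).
\]
Since $\lambda\le1/15$, each coordinate is at most $H/2$ in absolute value. Thus $\|w\|\le H$, and clearly $\|\varphi\|\le1$.

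Now let $\pi$ be any policy. The process is live at time $t$ with probability $\gamma^t$. Conditioned on this, its history is distributed as in the process without absorption. Using \eqref{eq:shaping} and telescoping,
\[
\rho^\pi-\frac14=(1-\gamma)\sum_{t\ge0}\gamma^{2t}\,\frac{\sigma\gamma}4\,\bar\E^\pi_\chi[e(X_t)]
=(1-\gamma)\sigma\lambda\Big(\E[j_0]+\gamma^2\sum_{t\ge0}\gamma^{2t}\,\bar\E^\pi_\chi[A_t]\Big).
\]
As $\E[j_0]=0$, this equals $\sigma\Gamma m_\chi(\pi)$. It is maximized by always playing $\sigma$. Under either expert, the process without absorption is symmetric under $(j,a)\mapsto(-j,-a)$, so $m_\chi(\pe)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:coverage} (coverage in the hard instances)}

Both experts play each action with probability at least $1/4$ at time $0$. A corridor has at most $2J+1\le H/10$ positions. So for a live state $x=(\ell,j,i)$,
\[
\mu(x,a)\ge\frac{\nu_0(x)}{4H}\ge\frac{5p_\ell}{4H^2S}.
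\]
A trajectory that visits $x$ either started with corridor $\ell$ and label $i$, or started in corridor $\ell-1$ and drew $i$ as its only new label. With $p_0=0$, every policy therefore satisfies
\[
\PP^\pi[X_t=x]\le\frac{p_\ell}{2S}+\frac{p_{\ell-1}}S\le\frac{5p_\ell}{2S}\le2H^2\mu(x,a).
\]
The live states have total occupancy $1/(1+\gamma)$. The symmetry $(j,a)\mapsto(-j,-a)$ flips the sign of $e$, so $\nu(\mathsf{good})=\nu(\mathsf{bad})=\gamma/(2+2\gamma)\ge1/5$. Each absorbing state-action pair thus has $\mu\ge1/10$. This proves the concentrability bound.

The matrix $\Sigma$ is block diagonal, and its first entry is $\nu(\mathsf{good})\ge1/5$. The bound $\mu(x,a)\ge\nu_0(x)/(4H)$ shows that the remaining block dominates
\[
\frac1{6H}\,\mathrm{diag}\big(1,\ \E[j_0^2]/J^2,\ 1\big).
\]
Since $\E[j_0^2]\ge1$ and $J\le H/24$, we get $\Sigma\succeq H^{-3}I$. Hence $\|\Sigma^{-1/2}\varphi\|\le H^{3/2}\le H^2$. \qed

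\subsection{Proof of Lemma~\ref{lem:tv} (information in one trajectory)}

A label-free trajectory depends on $\chi$ only through the value of $\chi$ at its initial label. This value is a uniform sign for every $\chi$, which proves the first claim.

The trajectory starts in corridor $L$ with probability $p_L\le2^{1-L}$. Suppose that it starts elsewhere. Before its first boundary visit we have $e=0$, so the transitions involve neither $\sigma$ nor the type. At that visit the type is thus still a uniform sign given the past. If the process is absorbed at this step, it enters $\mathsf{good}$ with probability $1/2$ under either $\sigma$. If it stays live, its move does not involve $\sigma$. After that, $e=0$ until the next boundary visit. The two laws can therefore be coupled to agree up to the second boundary visit, and
\[
v\le2^{1-L}+\PP[\text{there is a second boundary visit}].
\]

By \eqref{eq:kick}, the state that follows the first boundary visit is not a boundary state. At non-boundary states and times $t\ge1$, the nonstationary expert ensures $|j'|\le\max\{|j|,1\}$. For this expert a second visit is impossible.

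For the stationary expert, let $U_t=2^{|j_t|}$ while the process is live, and $U_t=0$ afterwards. At a non-boundary state with $j\ne0$,
\[
\E[U_{t+1}\mid X_t]\le\Big(\frac14\cdot2+\frac34\cdot\frac12\Big)(1+\beta|j|)\,U_t\le\frac78\cdot\frac98\,U_t\le U_t.
\]
At $j=0$ we have $U_{t+1}\le U_t+1$. Start just after the first boundary visit, in corridor $\ell$, where $U\le2^{c_\ell-K+3}$ by \eqref{eq:kick}. The expected number of remaining live steps is at most $H$. At a boundary state, $U\ge2^{c_\ell}$. Optional stopping at the second visit, truncated at an arbitrary finite time, bounds its probability by
\[
\frac{2^{c_\ell-K+3}+H}{2^{c_\ell}}\le2^{3-K}+H4^{-K}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:contraction} (contraction in high moments)}

For $k=1$, the claims about $Y$ follow from the Markov property of the environment. Let $k>1$, so that the expert is stationary. Apply concentrability to the policy that follows the expert but plays $a$ at time $t$. This gives $\PP^{\pe}[X_t=x]\le C\nu(x)\pe(a\mid x)$. Averaging over $t$ with weights $(1-\gamma)\gamma^t$ shows that $\pe(a\mid x)\ge1/C$ whenever $\nu(x)>0$. So the importance weights are well defined and their product is at most $C^{k-1}$. They change the law of $A_1,\dots,A_{k-1}$ to that of $\pi_f$. The other factor of $Y$ lies in $[0,H]$, and both claims follow.

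Put $u=(f-g)/H$ and $\pi=\pi_f$. Since $(\cT^\pi)^kf-(\cT^\pi)^kg=H\gamma^k(P^\pi)^ku$, we have
\[
\cE(f,g;f)-\cE(f,g;g)=H\,\E_\mu\big[u_+^{q-1}\big(u-\gamma^k(P^\pi)^ku\big)\big].
\]
The distribution $\mu(P^\pi)^k$ is a mixture over $t$ of the laws of $(X_{t+k},A_{t+k})$ under the policy that follows the expert through time $t$ and $\pi$ afterwards. It is therefore at most $C\mu$. By Jensen's inequality, $\|(P^\pi)^ku_+\|_{q,\mu}\le C^{1/q}\|u_+\|_{q,\mu}$. By $u\le u_+$ and H\"older's inequality, the right side of the last display is at least
\[
H\big(1-\gamma^kC^{1/q}\big)\|u_+\|_{q,\mu}^q.
\]
The choice of $q$ gives $\gamma^kC^{1/q}\le e^{-k/H+k/(2H)}\le e^{-1/(2H)}\le1-1/(4H)$. \qed

\subsection{Proof of Lemma~\ref{lem:certificate} (implicit rewards certify performance)}

By \eqref{eq:flow}, every policy $\pi$ satisfies $\E_{\mu^\pi}[r_\theta]=\E_{\mu^\pi}[\log\pi_\theta(A\mid X)]+(1-\gamma)\E_{\nu_0}[\Lambda_\theta]$. Subtract this identity from the one for $\theta'$. For some constant $c_0$ that does not depend on $\pi$, we get
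\[
\Big|\,\E_{\mu^\pi}\Big[\log\frac{\pi_{\theta'}(A\mid X)}{\pi_\theta(A\mid X)}\Big]-s\rho^\pi-c_0\Big|\le z.
\]
For $\pi=\pi_{\theta'}$ the expectation is an average of relative entropies, so it is nonnegative. For $\pi=\pi^\star$ it is at most $D$. Hence $s(\rho^\star-\rho^{\pi_{\theta'}})\le D+2z$.

Under Assumption~\ref{ass:lin}, take $\theta=0$ and $\theta'=\Psi_s(0)$. Then $z=0$ by Proposition~\ref{prop:flow}(i). The bound holds for every initial state, so $Q^{\pi_{\theta'}}\to Q^\star$ as $s\to\infty$. The span of the features is closed, and therefore contains $Q^\star$. \qed

\subsection{Proof of Lemma~\ref{lem:conditioning} (conditioning along the flow)}

For stationary $\pi$, let $G^\pi u=\E_\mu[\varphi\,(I-\gamma P^\pi)Q_u]$, so that $G(\theta)=G^{\pi_\theta}$. By \eqref{eq:flow}, $\gamma\mu P^{\bpe}\le\mu$. Jensen's inequality then gives $\|P^{\bpe}f\|_{2,\mu}\le\gamma^{-1/2}\|f\|_{2,\mu}$. Since $\|Q_u\|_{2,\mu}=\|u\|$, we obtain
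\[
\ip{u,G^{\bpe}u}\ge(1-\sqrt\gamma)\|u\|^2\ge\frac{\|u\|^2}{2H},
\qquad\text{and so}\qquad
\|G^{\bpe}u\|\ge\frac{|u|}{2H\kappa}.
\]
By \eqref{eq:flow} and \eqref{eq:clone}, $\|(G(\theta_0)-G^{\bpe})u\|\le\kappa|u|/(4H\kappa^2)$. Thus $\|G(\theta_0)u\|\ge|u|/(4H\kappa)$ for all $u$.

Now let $\theta=\Psi_t(\theta_0)$ and fix $u$. Proposition~\ref{prop:flow}(ii) provides $u'$ with
\[
y:=(I-\gamma P^{\pi_\theta})Q_u=(I-\gamma P^{\pi_{\theta_0}})Q_{u'}.
\]
Then $|u|\le H\|y\|_\infty\le2H|u'|$, and $G(\theta)u=\E_\mu[\varphi\,y]=G(\theta_0)u'$. It follows that
\[
\|G(\theta)u\|\ge\frac{|u'|}{4H\kappa}\ge\frac{|u|}{8H^2\kappa}.
\]
This proves the lemma. \qed

\section{Technical tools}

\begin{lemma}\label{lem:tools}
The following standard facts hold.
\begin{enumerate}
\item[(i)] (Hoeffding's inequality.) An average of $n$ independent variables with values in $[-B,B]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/(2B^2)}$.
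\item[(ii)] (Volumetric bound.) A subset of a ball of radius $B$ in a normed space of dimension at most $d$ contains a $\xi$-cover of itself of size at most $(1+2B/\xi)^d$.
\item[(iii)] (Softmax.) Let $F(z)=\log\sum_ae^{z_a}$, whose gradient is the softmax distribution. Then
\[
|F(z)-F(z')|\le\|z-z'\|_\infty,\qquad
\|\nabla F(z)-\nabla F(z')\|_1\le\|z-z'\|_\infty,\qquad
0\le y^{\mathsf T}\nabla^2F(z)y\le\|y\|_\infty^2.
\]
\end{enumerate}
\end{lemma}

For (iii), note that $\ip{\nabla F(z),y}$, $\|\nabla^2F(z)y\|_1$ and $y^{\mathsf T}\nabla^2F(z)y$ are the mean, the mean absolute deviation and the variance of $y$ under the softmax distribution.

\end{document}
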